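\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\VAR}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\phat}{\widehat{p}}
\newcommand{\lhat}{\widehat{\lambda}}
\newcommand{\MISEB}{\overline{\mathrm{MISE}}}
\newcommand{\Copt}{C_{\rm opt}}
\newcommand{\Cprod}{C_{\rm prod}}
\newcommand{\Popt}{\Phi_{\rm opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Coupled kernels for parallel Bayesian density estimation\\ and their optimal error constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miroshnikov and Savelev found the asymptotically optimal bandwidths for the product of $M$ univariate subset posterior kernel estimators, each built from $n$ independent draws. We determine how far their error functional can be lowered, for fixed $M$ and smooth densities, when the product of kernels is replaced by any centered, localized, nonnegative kernel on $\RR^M$. Correlation between the coordinates of the kernel changes the bias and leaves the leading variance unchanged. Under a nondegeneracy condition we prove a sharp lower bound $(\Copt-o(1))n^{-4/5}$. The gain over the best product estimator is unbounded as the subset posteriors approach normality. A convex program gives $\Copt$ exactly when $M\le 20$, and can fail to do so for every $M\ge21$. It always gives $\Copt$ within the factor $(5\sqrt5/(6\sqrt\pi))^{4/5}\approx1.0408$, and no smaller factor works for all $M$.
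\end{abstract}

\tableofcontents

\section{Introduction}

In communication-free parallel Monte Carlo a data set is split among $M$ machines. Machine $m$ returns draws $X^m_1,\dots,X^m_n$ from a subset posterior density $p_m$, and the task is to recover the full data posterior $p\propto p_1\cdots p_M$. Consensus Monte Carlo \cite{Scott} averages draws across machines, which is exact for normal $p_m$. Neiswanger, Wang and Xing \cite{NWX} multiply $M$ kernel estimators, which requires no normality; see also Wang and Dunson \cite{WD}.

For a scalar parameter, Miroshnikov and Savelev \cite{MS} analyzed the normalized product through a weighted form $\MISEB$ of the mean integrated squared error. They showed that the $M$ bandwidths should be chosen jointly. Optimizing their expansion over bandwidths and kernels gives an error $\Cprod\, n^{-4/5}$. In this article we ask how much more can be gained from the same draws with nonnegative kernels.

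A product of kernel estimators is an average over all ways of picking one draw from each machine. It is therefore a special case of
\begin{equation}\label{est}
\phat(x)\ \propto\ \phat^*(x):=\frac1{n^M}\sum_{i_1,\dots,i_M=1}^n W\big(x-X^1_{i_1},\dots,x-X^M_{i_M}\big),
\end{equation}
where $W$ is a probability density on $\RR^M$. The estimator of \cite{NWX,MS} has $W(u)=\prod_m h_m^{-1}K(u_m/h_m)$. We allow the coordinates of $W$ to be dependent and speak of a \emph{coupled kernel}. This requires no additional communication, and $\phat$ remains nonnegative.

Full bandwidth matrices are classical in multivariate density estimation \cite{WJ}. There the variance blows up as the matrix becomes singular. For \eqref{est} the leading variance depends only on the one-dimensional marginals of $W$, whereas the bias depends on its whole covariance matrix. Correlation can thus be used freely to reduce the bias.

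In Theorem \ref{main} we find the best constant $\Copt$ in front of $n^{-4/5}$, for fixed $M$, independent draws and $C^3$ densities that satisfy a nondegeneracy condition. The lower bound holds for every $n$ and is uniform over centered, localized kernels of any shape. In Theorem \ref{convex} we show that
\[
\Popt\le \Copt\le\gamma\,\Popt,\qquad \gamma:=\Big(\frac{5\sqrt5}{6\sqrt\pi}\Big)^{4/5},
\]
where $\Popt$ is the value of an explicit convex program, and that $\Copt=\Popt$ if $M\le20$. Theorem \ref{sharp} shows that neither $20$ nor $\gamma$ can be improved. Proposition \ref{strict} says that the optimum of \cite{MS}, when nondegenerate, is beaten unless $\binom M2$ orthogonality relations all hold.

The gain is large in the situation most common in Bayesian computation. If the $p_m$ are within Sobolev distance $\delta$ of given normal densities, then $\Copt/\Cprod=O(\delta^{2/5})$ as $\delta\to0$. For the log-odds of a Bernoulli model with a flat prior and $a$ trials per machine, half of them successes, the ratio is exactly $(1+a)^{-2/5}$. For normal $p_m$, the main example of \cite{MS}, a coupled kernel has error $O(n^{-1})$.

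Several ingredients come from earlier work. That averaging a kernel over tuples lowers the variance is known from the local $U$-statistics of Frees \cite{Fr} and Gin\'e and Mason \cite{GM}. Our normal example combines this with the exactness of consensus averaging. Carlotti, Liu and Yao \cite{CLY} also regard $p$ as a diagonal slice of the joint law. They estimate expectations under $p$ by regression on $n$ aligned tuples, obtain a parametric rate for the mean in the normal case, and leave density estimation to future work.

The case $M\le20$ uses the construction of Devroye and Letac \cite{DL} for random vectors with given marginals and correlations. Fourth-moment obstructions to such constructions were used by Wang, Wang and Wang \cite{WWW}. The exact dimension threshold was found for uniform marginals by Wang and Zhang \cite{WZ} and for arcsine marginals by Phillips \cite{Ph}. We need an obstruction of this kind for Epanechnikov marginals and prove one in the appendix.

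As in \cite{MS}, the optimal kernel may depend on the $p_m$. We do not treat its data-driven selection or the cost of sampling from \eqref{est}. Signed kernels and parametric starts \cite{HG,NWX} reduce bias by other means and are not covered by our lower bound.

Section \ref{sec:not} fixes the hypotheses. Section \ref{sec:mise} contains the error analysis, Section \ref{sec:opt} optimizes the kernel, and Section \ref{sec:ex} treats the examples. The appendix contains two lemmas on correlation matrices.

\section{Notation and hypotheses}\label{sec:not}

Throughout, $M\ge2$ is fixed and the following two hypotheses are in force.
\begin{itemize}
\item[\bf(H1)] The probability densities $p_1,\dots,p_M$ belong to $C^3(\RR)$, and their derivatives of orders $0$ to $3$ are bounded and integrable. The product $p^*:=\prod_m p_m$ has $\lambda:=\int p^*>0$. We put $p:=p^*/\lambda$.
\item[\bf(H2)] The draws $X^m_i\sim p_m$, $1\le i\le n$, $1\le m\le M$, are independent.
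\end{itemize}
We write $\|\cdot\|$ for the norm of $L^2(\RR)$, $\one=(1,\dots,1)\in\RR^M$, and $\phi$ for the standard normal density. We set $R(f):=\|f\|^2$, and $R(Y):=R(f)$ when the random variable $Y$ has density $f$. Constants $C$ may change from line to line and depend only on $p_1,\dots,p_M$ unless stated otherwise.

A \emph{kernel} is a probability density $W$ on $\RR^M$ such that $U\sim W$ satisfies $\EXP U=0$ and $\EXP|U|^3<\infty$. Its covariance matrix is $H_W$, its marginal densities are $W_m$, and $W^h$ is the density of $hU$. It is a \emph{product kernel} if the coordinates of $U$ are independent. Localization is measured by the classes
\[
\mathcal W(r):=\big\{W:\ \EXP|U|^3\le r\,\EXP|U|^2\big\}.
\]
Every kernel supported in the ball of radius $r$ lies in $\mathcal W(r)$. For fixed $W$ we have $W^h\in\mathcal W(O(h))$, and the kernels of \cite{MS} lie in $\mathcal W(O(\max_m h_m))$.

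Let $\lhat:=\int\phat^*$ and $\phat:=\phat^*/\lhat$, with $\phat:=0$ if $\lhat=0$. With the linear operator $\Pi g:=\lambda^{-1}(g-p\int g)$, the error functional of \cite{MS} reads
\begin{equation}\label{risk}
\MISEB[W]:=\EXP\Big[(\lhat/\lambda)^2\|\phat-p\|^2\Big]=\EXP\|\Pi\phat^*\|^2=\|\Pi\,\EXP\phat^*\|^2+\VAR[\Pi\phat^*],
\end{equation}
where $\VAR[Y]:=\EXP\|Y-\EXP Y\|^2$.

Put $F(x,u):=\prod_m p_m(x-u_m)$, $A_{jk}(x):=\partial_{u_j}\partial_{u_k}F(x,0)$ and $P_m:=\prod_{k\ne m}p_k$. For a symmetric matrix $H$ define
\[
B_H:=\frac12\sum_{j,k}H_{jk}\,\Pi A_{jk},\qquad b(H):=\|B_H\|^2,\qquad \nu_m:=\lambda^{-2}\int p_mP_m^2>0 .
\]
The quantities we study are
\[
\Psi(W):=b(H_W)+\sum_m\nu_mR(W_m),\qquad
\Copt:=\inf_{\text{kernels}}\Psi,\qquad \Cprod:=\inf_{\text{product kernels}}\Psi .
\]
We also write $\Psi(U)$ for a centered vector $U$ that has marginal densities but possibly no joint density. Passing from $W$ to $W^h$ multiplies $b$ by $h^4$ and each $R(W_m)$ by $h^{-1}$. Hence
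\begin{gather}
b(H_W)+\frac1n\sum_m\nu_mR(W_m)=n^{-4/5}\,\Psi\big(W^{n^{1/5}}\big),\label{scale}\\
\inf_{h>0}\Psi(W^h)=\kappa\, b(H_W)^{1/5}\Big(\sum_m\nu_mR(W_m)\Big)^{4/5},\qquad\kappa:=5\cdot4^{-4/5},\label{scale2}
\end{gather}
the latter when $\Psi(W)<\infty$. For the kernels of \cite{MS}, the left side of \eqref{scale} is the leading term in \cite[Theorem 4.6]{MS}. (The factor $\lambda^{-2}$ in $\nu_m$ appears in the proof there but is omitted from the statement.)

The next hypothesis is assumed only where we say so.
\begin{itemize}
\item[\bf(H3)] $b(H)>0$ for every nonzero positive semidefinite $H$.
\end{itemize}
We write {\bf(H3$'$)} for the same condition restricted to diagonal $H$.

If all $p_m$ are positive and $\ell_m:=\log p_m$, then
\begin{equation}\label{qH}
B_H=\tfrac12\Pi(p^*q_H),\qquad q_H:=\sum_mH_{mm}\ell_m''+\sum_{j,k}H_{jk}\ell_j'\ell_k' .
\end{equation}
In that case $b(H)=0$ if and only if $q_H$ is constant.

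\section{Asymptotic analysis of $\MISEB$ for coupled kernels}\label{sec:mise}

\subsection{Bias expansion}

\begin{lemma}\label{bias}
Every kernel satisfies $\|\Pi\,\EXP\phat^*-B_{H_W}\|\le C\,\EXP|U|^3$.
\end{lemma}

\begin{proof}
A change of variables gives $\EXP\phat^*(x)=\EXP F(x,U)$. Expand $F(x,u)$ to second order at $u=0$, with remainder in integral form. The constant term $p^*$ is annihilated by $\Pi$, the linear term has mean zero, and the quadratic term gives $B_{H_W}$. By (H1), every third $u$-derivative of $F(\cdot,u)$ is bounded in $L^1$ and in $L^2$ uniformly in $u$. Minkowski's inequality and the bound $\|\Pi g\|\le C(\|g\|+\|g\|_{L^1})$ finish the proof.
\end{proof}

\subsection{Variance expansion}

Let $X=(X_1,\dots,X_M)$ have independent coordinates $X_m\sim p_m$. For $S\subset\{1,\dots,M\}$ put
\[
g_S(x):=\EXP\big[W(x\one-X)\,\big|\,X_m,\ m\in S\big],\qquad g_m:=g_{\{m\}} .
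\]
Let $W_S$ be the density of $(U_m)_{m\in S}$. Since the $p_k$ are bounded,
\begin{equation}\label{gS}
0\le g_S(x)\le C\,W_S\big((x-X_m)_{m\in S}\big),\qquad \EXP\int g_S\le C,\qquad \int g_m\le C .
\end{equation}

\begin{lemma}\label{var}
\begin{itemize}
\item[$(i)$] Every kernel satisfies
\[
\frac1n\sum_m\VAR[\Pi g_m]\ \le\ \VAR[\Pi\phat^*]\ \le\ \sum_{S\ne\emptyset}n^{-|S|}\,\EXP\|\Pi g_S\|^2 .
\]
\item[$(ii)$] Let $V$ be any probability density supported in $[-\delta,\delta]^M$, and let $g^V_m$ be defined with $V$ in place of $W$. As $\delta\to0$, uniformly in $V$,
\[
\EXP\|g^V_m\|^2=\big(\lambda^2\nu_m+O(\delta)\big)R(V_m).
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ For each inequality we may assume that its larger side is finite. The centered conditional expectations of $\Pi\phat^*$ given the individual draws are orthogonal projections onto mutually orthogonal subspaces. The one for $X_i^m$ has the law of $n^{-1}\Pi(g_m-\EXP g_m)$. Bessel's inequality gives the lower bound.

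For the upper bound, let $\bar g_S$ be the components in the Hoeffding decomposition of $W(x\one-X)$; see \cite[Chapter 11]{vdV}. By orthogonality, $\VAR[\Pi\phat^*]=\sum_{S\neq\emptyset}n^{-|S|}\EXP\|\Pi\bar g_S\|^2$. Moreover $\Pi\bar g_S$ is an orthogonal projection of $\Pi g_S$.

$(ii)$ The value $g^V_m(x)$ is the integral of $V(u)\prod_{k\ne m}p_k(x-u_k)$ over $(u_k)_{k\ne m}$, with $u_m=x-X_m$. On the support of $V$ we have $|x-u_k-X_m|\le2\delta$. The $p_k$ are bounded and Lipschitz, so
\[
g_m^V(x)=V_m(x-X_m)\big(P_m(X_m)+O(\delta)\big).
\]
Square, integrate in $x$, and use $\EXP P_m(X_m)^2=\lambda^2\nu_m$.
\end{proof}

\subsection{Lower bound and the optimal constant}

\begin{theorem}\label{main}
\begin{itemize}
\item[$(i)$] Assume {\rm(H3)}. For all $n\ge1$, $r>0$ and $W\in\mathcal W(r)$,
\[
\MISEB[W]\ \ge\ (1-Cr^{1/4})\,\Copt\,n^{-4/5}.
\]
\item[$(ii)$] Let $U$ be a centered vector with finite second moments and $\Psi(U)<\infty$, and let $\eta>0$. There is a bounded, compactly supported kernel $W$ such that
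\[
\lim_{n\to\infty}n^{4/5}\,\MISEB\big[W^{n^{-1/5}}\big]=\Psi(W)\le\Psi(U)+\eta .
\]
In particular $\Copt\le\Psi(U)$, and the constant $\Copt$ in $(i)$ cannot be increased.
\item[$(iii)$] For product kernels, $(i)$ holds with $\Cprod$ in place of $\Copt$, and requires only {\rm(H3$'$)}. If $U$ in $(ii)$ has independent coordinates, then $W$ can be taken to be a product kernel.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ After enlarging $C$ we may assume that $r$ is small. Write $H=H_W$, $\tau=\tr H$ and $\delta=\sqrt r$. From $\tau^{3/2}\le\EXP|U|^3\le r\tau$ we get $\tau\le r^2$. Let $E$ be the event $\{\max_m|U_m|\le\delta\}$, so that $\PP(E^c)\le\tau/\delta^2\le r$. Let $V$ be the density of $U$ given $E$, and let $H'$ be its covariance matrix.

We first treat the variance. Since $W\ge(1-r)V$, we have $g_m\ge(1-r)g_m^V\ge0$. By \eqref{gS} and $\EXP g_m=\EXP F(\cdot,U)$, the function $g_m-\lambda\Pi(g_m-\EXP g_m)$ has norm at most $C$. The Cauchy--Schwarz inequality gives $R(V_m)\ge1/(2\delta)$. Hence, by Lemma \ref{var}$(ii)$,
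\[
\VAR[\Pi g_m]^{1/2}\ge(1-C\delta)\big(\nu_mR(V_m)\big)^{1/2}-C\ge(1-Cr^{1/4})\big(\nu_mR(V_m)\big)^{1/2}.
\]

We next treat the bias. We have
\[
\EXP\big[|U|^2;E^c\big]\le\delta^{-1}\EXP|U|^3\le\sqrt r\,\tau,\qquad
\big|\EXP[U;E]\big|^2=\big|\EXP[U;E^c]\big|^2\le r\tau .
\]
Thus $H'=H+O(\sqrt r\,\tau)$. By (H3) and compactness, $\|B_H\|\ge\tau/C$. Lemma \ref{bias} now gives
\[
\|\Pi\,\EXP\phat^*\|\ge\|B_H\|-Cr\tau\ge(1-C\sqrt r)\|B_{H'}\| .
\]

Combining these bounds with \eqref{risk} and Lemma \ref{var}$(i)$, we obtain
\[
\MISEB[W]\ge(1-Cr^{1/4})\Big(b(H')+\frac1n\sum_m\nu_mR(V_m)\Big).
\]
Recentering $V$ yields a kernel with the same $H'$ and the same $R(V_m)$. By \eqref{scale} the last bracket is therefore at least $\Copt n^{-4/5}$.

$(ii)$ Condition $U$ on the cube $[-L,L]^M$, recenter it, and add an independent vector uniform on $[-1/L,1/L]^M$. The result has a bounded, compactly supported density $W$, and $H_W\to\Cov U$ as $L\to\infty$. Convolution with a probability density does not increase $R$, so
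\[
R(W_m)\le R(U_m)\,\PP\big(U\in[-L,L]^M\big)^{-2}.
\]
Hence $\Psi(W)\le\Psi(U)+\eta$ for large $L$.

Fix this $W$, let constants depend on it, and use the kernel $W^h$ with $h=n^{-1/5}$. By Lemma \ref{bias} the squared bias is $h^4b(H_W)+O(h^5)$. For $S\ne\emptyset$ the function $g_S$ is supported in an interval of length $O(h)$, so
\[
\|\Pi g_S\|\le\lambda^{-1}\big(1+O(\sqrt h)\big)\|g_S\|.
\]
By \eqref{gS}, $\EXP\|g_S\|^2\le Ch^{-|S|}\EXP\int g_S\le Ch^{-|S|}$. We use this for $|S|\ge2$ and Lemma \ref{var}$(ii)$ for $|S|=1$. The upper bound in Lemma \ref{var}$(i)$ becomes
\[
\frac{1+o(1)}{nh}\sum_m\nu_mR(W_m)+O\big((nh)^{-2}\big).
\]
The lower bound has the same leading term, because $\|g_m-\lambda\Pi(g_m-\EXP g_m)\|\le C$. This proves the limit.

$(iii)$ Conditioning on a cube, recentering, rescaling and adding a vector uniform on a cube all preserve independence of the coordinates. In $(i)$, hypothesis (H3) was applied only to $H_W$, which is now diagonal.
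\end{proof}

\section{Optimization of the kernel}\label{sec:opt}

\subsection{A convex program for the bandwidth matrix}

Let $K_E(t):=\frac3{4\sqrt5}(1-t^2/5)_+$ be the Epanechnikov density. It has variance $1$, fourth moment $15/7$, and $R(K_E)=\rho:=3/(5\sqrt5)$. If $f$ is a density with $\int t^2f\le1$, then $\int fK_E\ge\frac3{4\sqrt5}\int(1-t^2/5)f\ge\rho$. This gives the classical inequality \cite{Ep} in the form
\begin{equation}\label{epan}
R(f)\ge\rho+\|f-K_E\|^2 .
\end{equation}
Since $R(\phi)=1/(2\sqrt\pi)$, we have $\gamma=(R(\phi)/\rho)^{4/5}$. Define
\[
\Phi(H):=b(H)+\rho\sum_m\nu_mH_{mm}^{-1/2},\qquad \Popt:=\inf_{H\succeq0}\Phi(H).
\]
The function $\Phi$ is convex. By \eqref{epan}, $\Psi(U)\ge\Phi(\Cov U)$, with equality exactly when every marginal of $U$ is a rescaled $K_E$. In particular, $\Cprod$ is the infimum of $\Phi$ over diagonal $H\succeq 0$. As in \eqref{scale2}, if $H\succeq0$ has positive diagonal, then
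\begin{equation}\label{scale3}
\inf_{t>0}\Phi(tH)=\kappa\, b(H)^{1/5}\Big(\rho\sum_m\nu_mH_{mm}^{-1/2}\Big)^{4/5}.
\end{equation}

\begin{theorem}\label{convex}
For every $M$ we have $\Popt\le\Copt\le\gamma\Popt$. If $M\le20$, then $\Copt=\Popt$.
\end{theorem}

\begin{proof}
The first inequality follows from $\Psi(U)\ge\Phi(\Cov U)$. For the second, let $H\succeq0$ have positive diagonal and take $U\sim\mathcal N(0,H)$. Theorem \ref{main}$(ii)$, \eqref{scale2} and \eqref{scale3} give
\[
\Copt\le\inf_{h>0}\Psi(hU)=\gamma\inf_{t>0}\Phi(tH)\le\gamma\,\Phi(H).
\]

For $M\le20$ we follow \cite{DL}. An extreme point of the compact convex set of $M\times M$ correlation matrices has rank $k$ with $k(k+1)/2\le M$; see \cite{Yc,GPW}. Here this forces $k\le5$, so each extreme point is the Gram matrix of unit vectors $v_1,\dots,v_M\in\RR^5$. Let $Z$ be uniform on the sphere of radius $\sqrt5$ in $\RR^5$. Then each $v_m\cdot Z$ has density $K_E$, and $(v_m\cdot Z)_m$ has that Gram matrix as its covariance.

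Mixtures of these laws realize every correlation matrix with marginals $K_E$. Rescaling the coordinates, we obtain for each $H\succeq0$ with positive diagonal a vector $U$ such that $\Psi(U)=\Phi(H)$. Thus $\Copt\le\Popt$.
\end{proof}

\begin{proposition}\label{strict}
Assume {\rm(H3$'$)}, and let $D$ minimize $\Phi$ among diagonal matrices. Then $\Copt=\Cprod$ if and only if $\langle B_D,\Pi A_{jk}\rangle=0$ for all $j\ne k$.
\end{proposition}

\begin{proof}
By (H3$'$) a minimizer $D$ exists, and it is positive definite. Let $E^{jk}$ have ones in positions $(j,k)$ and $(k,j)$ and zeros elsewhere. The derivative of $\Phi$ at $D$ in the direction $E^{jk}$ is $2\langle B_D,\Pi A_{jk}\rangle$. If all these derivatives vanish, then $D$ is a critical point of the convex function $\Phi$, and $\Cprod=\Popt=\Copt$.

Suppose that the derivative is nonzero for a pair $j\neq k$. Take independent $Y_m\sim K_E$, and with probability $t$ replace $Y_k$ by $\pm Y_j$, the sign being fixed. The vector $U=(\sqrt{D_{mm}}\,Y_m)_m$ satisfies
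\[
\Psi(U)=\Phi\big(D\pm t\sqrt{D_{jj}D_{kk}}\,E^{jk}\big).
\]
For one of the two signs and small $t>0$, this is less than $\Phi(D)$.
\end{proof}

\subsection{Subset posteriors with a prescribed optimal correlation}

To show that Theorem \ref{convex} is sharp, we construct subset posteriors that force a given correlation matrix on every nearly optimal kernel. Quantities that belong to the densities $p^\eps_m$ below carry the index $\eps$.

\begin{lemma}\label{realize}
Let $\Gamma$ be a correlation matrix with $\Gamma c=0$ for some $c\in(0,\infty)^M$. There are densities $p_1^\eps,\dots,p_M^\eps$, $0\le\eps\le1$, that satisfy {\rm(H1)} and have the following properties.
\begin{itemize}
\item[$(i)$] The quadratic form $b^\eps$ and the numbers $\nu_m^\eps$ are continuous in $\eps$.
\item[$(ii)$] For $H\succeq0$, $b^0(H)=0$ if and only if $H$ is a multiple of $\Gamma$. For $\eps>0$, {\rm(H3)} holds.
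\item[$(iii)$] If $c=\one$, then $\min_m\nu_m^0/\max_m\nu^0_m$ can be made arbitrarily close to $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi\not\equiv0$ be smooth and supported in $(0,1)$. Let $d_1,\dots,d_J$ list the vectors $e_i$ and $e_i+e_k$, $i<k$, where $(e_i)$ is the standard basis of $\RR^M$. Put $\psi(x):=\sum_{j=1}^J\chi(x-j)d_j$. Define $\zeta$ by $\zeta=0$ on $(-\infty,0]$ and
\[
\zeta'\sum_mc_m=-\sum_m\psi_m'-\psi^{\top}\Gamma\psi+\eps\chi .
\]
Let $p_m^\eps$ be the density whose logarithm satisfies
\[
\ell_m'(x)=c_m\big(\zeta(x)-x\big)+\psi_m(x).
\]
It is smooth and positive, and on each side of $[0,J+1]$ it is a multiple of a normal density. So (H1) holds, and $(i)$ follows by dominated convergence. If $c=\one$ and $\chi$ is multiplied by a factor tending to zero, all $p_m^0$ tend to $\phi$ uniformly and in $L^1$. This gives $(iii)$.

For $(ii)$ we use \eqref{qH}. For $x<0$ we have $q_H(x)=-\sum_mH_{mm}c_m+x^2c^\top Hc$. So if $H\succeq0$ and $q_H$ is constant, then $Hc=0$. Now assume $Hc=0$, and put
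\[
t:=\frac{\sum_mH_{mm}c_m}{\sum_mc_m},\qquad \Delta:=H-t\Gamma.
\]
Since $\Gamma_{mm}=1$,
\[
q_H+\sum_mH_{mm}c_m=\zeta'\sum_mH_{mm}c_m+\sum_mH_{mm}\psi_m'+\psi^\top H\psi
=\sum_m\Delta_{mm}\psi_m'+\psi^\top\Delta\psi+t\eps\chi .
\]
The right side vanishes for $x<0$, so $q_H$ is constant exactly when it vanishes everywhere. In that case integration over $(j,j+1)$ gives $d_j^\top\Delta d_j=0$ for $1\le j\le J$. Hence $\Delta=0$, and then $t\eps=0$. Conversely, the right side vanishes when $\eps=0$ and $H$ is a multiple of $\Gamma$.
\end{proof}

\begin{lemma}\label{transfer}
For the densities of Lemma \ref{realize} there is a centered vector $Y$, with square integrable marginal densities and $\Cov Y\preceq\Gamma$, such that
\[
\liminf_{\eps\downarrow0}\Big(\frac{\Copt^\eps}{\Popt^\eps}\Big)^{5/4}\ \ge\ \frac{\sum_m\nu_m^0R(Y_m)}{\rho\sum_m\nu_m^0}.
\]
\end{lemma}

\begin{proof}
We work along a sequence $\eps\downarrow0$ that realizes the lower limit. By (H3), $\Popt^\eps>0$. For every $t>0$,
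\[
\Copt^\eps\le\gamma\,\Phi^\eps(t\Gamma)\longrightarrow\gamma\rho\, t^{-1/2}\sum_m\nu_m^0,
\]
so $\Copt^\eps\to0$. Choose $U^\eps$, distributed according to a kernel, with $\Psi^\eps(U^\eps)\le(1+\eps)\Copt^\eps$. Put
\[
H^\eps:=\Cov U^\eps,\qquad t_\eps:=\tr H^\eps/M,\qquad Y^\eps:=U^\eps/\sqrt{t_\eps}.
\]
Since $\Phi^\eps(H^\eps)\to0$, we have $t_\eps\to\infty$ and $b^\eps(H^\eps/t_\eps)\to0$. Every limit point of $H^\eps/t_\eps$ is therefore a positive semidefinite zero of $b^0$ with trace $M$. It follows that $\Cov Y^\eps\to\Gamma$.

Bound $\Psi^\eps(U^\eps)$ from below by \eqref{scale2}, and bound $\Popt^\eps$ from above by \eqref{scale3} at $H^\eps$. The positive factor $b^\eps(H^\eps)^{1/5}$ cancels, and we obtain
\[
\Big((1+\eps)\frac{\Copt^\eps}{\Popt^\eps}\Big)^{5/4}\ge\frac{\sum_m\nu_m^\eps R(Y_m^\eps)}{\rho\sum_m\nu_m^\eps(H^\eps_{mm}/t_\eps)^{-1/2}} .
\]
The left side is bounded by Theorem \ref{convex}, so the $R(Y^\eps_m)$ are bounded. Along a subsequence, $Y^\eps$ converges in law to a vector $Y$, and its marginal densities converge weakly in $L^2$ to those of $Y$. Bounded second moments give $\EXP Y=0$, and Fatou's lemma gives $\Cov Y\preceq\Gamma$. Weak lower semicontinuity of the norm finishes the proof.
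\end{proof}

\subsection{Sharpness of the convex bounds}

\begin{theorem}\label{sharp}
\begin{itemize}
\item[$(i)$] For every $M\ge21$ there are smooth positive densities satisfying {\rm(H1)} and {\rm(H3)} for which $\Copt>\Popt$.
\item[$(ii)$] The supremum of $\Copt/\Popt$ over all $M$ and all densities satisfying {\rm(H1)} and {\rm(H3)} equals $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Take $\Gamma$ from Lemma \ref{twentyone} and $Y$ from Lemma \ref{transfer}. By \eqref{epan}, $R(Y_m)\ge\rho$ for all $m$. If equality held for all $m$, every $Y_m$ would have density $K_E$. Then $\Gamma-\Cov Y$ would be positive semidefinite with zero diagonal, hence zero, contrary to Lemma \ref{twentyone}. So the lower limit in Lemma \ref{transfer} exceeds $1$.

$(ii)$ Take $\Gamma$ from Lemma \ref{gauss}, with $c=\one$ and $\eta$ small. The lower limit in Lemma \ref{transfer} is then at least
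\[
\frac{\min_m\nu_m^0}{\max_m\nu_m^0}\cdot\frac{R(\phi)-4\eta}{\rho}.
\]
By Lemma \ref{realize}$(iii)$ this can be made arbitrarily close to $\gamma^{5/4}$. The opposite bound is in Theorem \ref{convex}.
\end{proof}

Thus correlated normal kernels always come within $4.1\%$ of the optimal constant. For suitable subset posteriors with large $M$, they come arbitrarily close to it.

\section{Examples}\label{sec:ex}

\subsection{Optimal constant for a symmetric case}

\begin{proposition}\label{symm}
Let $p_1=\dots=p_M=e^{\ell}$ be positive, and put $\beta(s):=\|\Pi(p^*(\ell''+s\,\ell'^2))\|^2$. Then, for every $M\ge2$,
\[
\Copt=\Popt=\Cprod\,\Big(\min_{0\le s\le M}\frac{\beta(s)}{\beta(1)}\Big)^{1/5}.
\]
\end{proposition}

\begin{proof}
We have $\beta(1)>0$, since $p_1''/p_1$ cannot be constant for a positive density on $\RR$. For nonzero $H\succeq0$ put $\tau=\tr H$ and $s=\one^\top H\one/\tau\in[0,M]$. By \eqref{qH} and convexity,
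\[
\Phi(H)\ge\tfrac14\tau^2\beta(s)+\rho\,\nu_1M^{3/2}\tau^{-1/2},
\]
with equality when the diagonal of $H$ is constant. Diagonal matrices have $s=1$. The infimum of the right side over $\tau$ is a fixed multiple of $\beta(s)^{1/5}$.

It remains to attain each $s\in[0,M]$ with marginals $K_E$. Take $U_m=v_m\cdot Z$ as in the proof of Theorem \ref{convex}, with
\[
v_m=\Big(\sqrt{\tfrac sM},\ \sqrt{1-\tfrac sM}\cos\tfrac{2\pi m}M,\ \sqrt{1-\tfrac sM}\sin\tfrac{2\pi m}M,\ 0,\ 0\Big).
\]
These are unit vectors, and $|\sum_mv_m|^2=sM$ as required.
\end{proof}

Suppose, for instance, that each machine holds an even number $a\ge2$ of Bernoulli trials, half of them successes, and that the log-odds $x$ has a flat prior. Then $p_m(x)\propto\cosh^{-a}(x/2)$ and
\[
\ell''+s\,\ell'^2=-\frac a4+\frac a4(1+sa)\tanh^2\frac x2 .
\]
Hence $\beta(s)$ is a positive multiple of $(1+sa)^2$, hypothesis (H3) holds, and
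\[
\Copt=(1+a)^{-2/5}\,\Cprod .
\]
The optimum is at $s=0$, that is, at the antithetic coupling $\sum_mU_m=0$. To reach the same small error, the best product estimator needs asymptotically $\sqrt{1+a}$ times as many draws.

\subsection{Nearly normal subset posterior densities}

Fix normal densities $f_m$ with means $\mu_m$ and variances $1/c_m$, and put $c=(c_1,\dots,c_M)$. The matrix $H_0:=I-cc^\top/|c|^2$ is positive semidefinite and $H_0c=0$. Since all $c_m$ are positive, every proper principal submatrix of $H_0$ is positive definite.

\begin{proposition}\label{near}
There are $C,\delta_0>0$, depending only on $f_1,\dots,f_M$, with the following property. If $\|p_m^{(j)}-f_m^{(j)}\|\le\delta\le\delta_0$ for all $m$ and $j=0,1,2$, then {\rm(H3$'$)} holds and
\[
\Cprod\ge1/C,\qquad \Copt\le C\delta^{2/5}.
\]
\end{proposition}

\begin{proof}
When $p_m=f_m$, the function $q_H$ is a polynomial of degree at most two. Its $x^2$ coefficient is $c^\top Hc$, and it is constant if $Hc=0$. So in this case (H3$'$) holds and $B_{H_0}=0$.

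In general, the inequality $\|g\|_\infty\le\|g\|+\|g'\|$ shows that $p_m$ and $p_m'$ are uniformly within $2\delta$ of $f_m$ and $f_m'$. Each of $p^*$, $A_{jk}$ and $p_mP_m^2$ is a product of at least two factors, at most one of which is a second derivative. Each therefore differs from its normal counterpart by $O(\delta)$ in both $L^1$ and $L^2$. Hence $\nu_m$ changes by $O(\delta)$, and $B_H$ changes by $O(\delta\tr H)$ for $H\succeq0$.

For small $\delta_0$ we get $b(D)\ge(\tr D)^2/C$ for diagonal $D\succeq0$, and so $\Cprod\ge1/C$. We also get $\Phi(tH_0)\le C(\delta^2t^2+t^{-1/2})$. Optimize over $t$ and apply Theorem \ref{convex}.
\end{proof}

\subsection{Normal subset posterior densities}

When $p_m=f_m$, localized product kernels cannot beat the rate $n^{-4/5}$, by Theorem \ref{main}$(iii)$ and Proposition \ref{near}. On the other hand (H3) fails and $\Copt=0$. Coupling then improves the rate, for the ordinary mean integrated squared error as well.

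\begin{proposition}\label{normal}
Let $p_m=f_m$ for all $m$, and fix $h>0$. Let $W$ be the centered normal density with covariance $h^2H_0+\eps^2\one\one^\top$, where $\eps=n^{-1/4}$. Then $\MISEB[W]=O(n^{-1})$ and $\EXP\|\phat-p\|^2=O(n^{-1})$.
\end{proposition}

\begin{proof}
Constants may depend on $h$. Let $\bar X:=\sum_mc_mX_m/\sum_mc_m$ be the consensus average, and let $\phi_\eps$ be the $\mathcal N(0,\eps^2)$ density. Splitting $\RR^M$ into $c^\perp$ and $\RR\one$ gives
\[
W(x\one-X)=\omega(X)\,\phi_\eps(x-\bar X),\qquad
\omega(X)=\omega_0\exp\Big(-\frac{|X-\bar X\one|^2}{2h^2}\Big),
\]
where $\omega_0>0$ does not depend on $\eps$. The variable $\bar X$ has density $p$. It is uncorrelated with $X-\bar X\one$, hence independent of it. So $\EXP\phat^*=\EXP\omega\cdot(p*\phi_\eps)$, and the squared bias in \eqref{risk} is $O(\eps^4)$.

For every $S$ we have $\int g_S\le\omega_0$. For proper subsets $S$ the density $W_S$ is bounded uniformly in $\eps$, so $\EXP\|g_S\|^2\le C$ by \eqref{gS}. For the full set, $\|g_S\|^2\le C/\eps$. Lemma \ref{var}$(i)$ gives
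\[
\MISEB[W]\le C\big(\eps^4+n^{-1}+n^{-M}\eps^{-1}\big)=O(n^{-1}).
\]

Changing one draw changes $\lhat$ by at most $\omega_0/n$. The bounded differences inequality \cite{McD} therefore gives $\PP(\lhat<\EXP\omega/2)\le e^{-n/C}$. Since $\phat$ is a mixture of translates of $\phi_\eps$, we always have $\|\phat\|^2\le R(\phi)/\eps$. Hence
\[
\EXP\|\phat-p\|^2\le(2\lambda/\EXP\omega)^2\,\MISEB[W]+C\eps^{-1}e^{-n/C}=O(n^{-1}).\qedhere
\]
\end{proof}

If the variances are equal, as in the normal example of \cite{MS}, this kernel depends on neither the means nor the common variance.

\section{Appendix}

\subsection{A correlation matrix that excludes Epanechnikov marginals}

\begin{lemma}\label{twentyone}
For every $M\ge21$ there is an $M\times M$ correlation matrix $\Gamma$ such that $\Gamma c=0$ for some $c\in(0,\infty)^M$, and no random vector with all marginals $K_E$ has covariance $\Gamma$.
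\end{lemma}

\begin{proof}
\emph{Step 1: a quartic identity.} Put $\sigma=3k^3+\frac92k$. The function $3k^4+5\sigma^2$ vanishes at $k=0$ and exceeds $11$ at $k=1/3$. So we can fix $k\in(0,1/3)$ with
\begin{equation}\label{kdef}
3k^4+5\sigma^2=17/2 .
\end{equation}
Let $\theta_1>0>\theta_2$ be the roots of $\theta^2=\sigma\theta+1$. Let $w_1,w_2>0$ solve $w_1+w_2=3$ and $w_1\theta_1+w_2\theta_2=0$. The sums $w_1\theta_1^j+w_2\theta_2^j$ for $j=2,3,4$ are then $3$, $3\sigma$ and $3(1+\sigma^2)$.

Consider the six-dimensional space of triples $(u,y,z)$, where $u\in\RR^5$ has $\sum_iu_i=0$ and $y,z\in\RR$. On it we define $21$ linear forms $L_l$ with weights $\pi_l>0$:
\[
\begin{array}{lll}
u_i+y/5+\theta_1z&(1\le i\le5),&\text{weight }w_1,\\
u_i+y/5+\theta_2z&(1\le i\le5),&\text{weight }w_2,\\
u_i+u_j-3y/5&(1\le i<j\le5),&\text{weight }1,\\
y-kz,&&\text{weight }9.
\end{array}
\]
With $S_j=\sum_iu_i^j$, we have for every real $T$
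\begin{align*}
\sum_i(u_i+T)^4&=S_4+4TS_3+6T^2S_2+5T^4,\\
\sum_{i<j}(u_i+u_j+T)^4&=3S_2^2-3S_4+4TS_3+18T^2S_2+10T^4 .
\end{align*}
In the weighted sum of the first twenty fourth powers, $S_4$ and $S_3$ cancel. With $G:=\frac65y^2+3z^2$, that sum equals
\begin{align*}
&3S_2^2+6S_2G+\tfrac{33}{25}y^4+\tfrac{18}5y^2z^2+12\sigma yz^3+15(1+\sigma^2)z^4\\
&\qquad=3(S_2+G)^2-3y^4-18y^2z^2+12\sigma yz^3+(15\sigma^2-12)z^4 .
\end{align*}
Add $9(y-kz)^4$ and use the definition of $\sigma$ and \eqref{kdef}. The result is
\begin{equation}\label{quartic}
\sum_{l=1}^{21}\pi_lL_l^4=3\big(|u|^2+G\big)^2+6Q^2,\qquad Q:=y^2-3kyz-\tfrac32z^2 .
\end{equation}

\emph{Step 2: the matrix.} Relative to $G$, the form $Q$ has trace $1/3$ and determinant $-\alpha^2$, where
\[
\alpha^2=\tfrac5{12}\big(1+\tfrac32k^2\big)<\tfrac{35}{72}.
\]
As $Q$ is indefinite, there are coordinates $(\xi,\eta)$ in the $(y,z)$ plane in which $G=\xi^2+\eta^2$ and $Q=2\alpha\xi\eta+\eta^2/3$.

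Put $t=1/25$. Let $u,\xi,\eta$ be independent, with $u$ standard normal on its four-dimensional space, $\xi\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(0,t)$. Let $s_l^2>0$ be the variance of $L_l$, and let $\Gamma$ be the correlation matrix of $(L_l)$. Taking expectations in \eqref{quartic} and dividing by $3$ gives
\begin{equation}\label{weights}
\sum_l\pi_ls_l^4=(5+t)^2+10+8\alpha^2t+\tfrac83t^2 .
\end{equation}

\emph{Step 3: the contradiction.} Suppose that $Y$ has marginals $K_E$ and covariance $\Gamma$. The first ten forms span the dual space, so the map $L=(L_l)$ is injective. The centered vector $(s_lY_l)$ has the same covariance as the normal vector $(L_l)$ of Step 2. It therefore lies in the range of $L$ almost surely, and its preimage has the same covariance as $(u,\xi,\eta)$. Applying \eqref{quartic} to this preimage, and then Jensen's inequality, we get
\[
\tfrac{15}7\sum_l\pi_ls_l^4\ge3(5+t)^2 .
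\]
By \eqref{weights} this is equivalent to $8\alpha^2+\frac{34}{15}t\ge4$. But the left side is less than $\frac{35}9+\frac{34}{375}<4$.

\emph{Step 4: the null vector.} For $M>21$, repeat the last form $M-21$ times; Step 3 applies to the first $21$ coordinates. The difference between the $i$-th forms of the first and second groups does not depend on $i$. So each of the first ten forms occurs in a linear relation, and every other form lies in their span.

Thus no coordinate vanishes identically on $\ker\Gamma$, and some $c\in\ker\Gamma$ has all entries nonzero. Replace $L_l$ by $-L_l$ whenever $c_l<0$. This makes the null vector positive, and Step 3 remains valid because $K_E$ is even.
\end{proof}

\subsection{Correlation matrices for which normal marginals are nearly optimal}

The last lemma rests on the classical fact that a coordinate of a uniform point on a high-dimensional sphere is nearly normal.

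\begin{lemma}\label{gauss}
For every $\eta>0$ there are $M$ and an $M\times M$ correlation matrix $\Gamma$ with $\Gamma\one=0$ and the following property. Every centered vector $Y$ with marginal densities and $\Cov Y\preceq\Gamma$ satisfies
\[
\frac1M\sum_mR(Y_m)\ge R(\phi)-4\eta .
\]
\end{lemma}

\begin{proof}
For $N\sim\mathcal N(0,1)$ put $f(t):=\EXP\phi(\sqrt tN)=(2\pi(1+t))^{-1/2}$. This function is convex and decreasing, and $f(1)=R(\phi)$. Choose $T$ with $f(T)\le\eta$.

Let $v$ be uniform on the unit sphere of $\RR^d$. As $d\to\infty$, $\sqrt d$ times a coordinate of $v$ converges in law to $N$. It has variance $1$, and $\phi$ is bounded and Lipschitz. So for large $d$,
\[
\EXP\phi(v\cdot z)\ge f(|z|^2/d)-\eta\qquad\text{whenever }|z|^2\le Td .
\]
Fix such a $d$. The functions $v\mapsto\phi(v\cdot z)$, $|z|^2\le Td$, are even and equicontinuous. Hence there are unit vectors $v_1,\dots,v_M$, occurring in antipodal pairs, whose average approximates all these expectations within $\eta$. Then
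\begin{equation}\label{net}
\frac1M\sum_m\phi(v_m\cdot z)\ge f(|z|^2/d)-2\eta\qquad\text{for all }z\in\RR^d,
\end{equation}
because the right side is negative for $|z|^2>Td$.

Let $A$ have rows $v_m$, and put $\Gamma=AA^\top$. Then $\Gamma\one=0$. If $Y$ is centered and $\Cov Y\preceq\Gamma$, then $Y=AZ$ almost surely, where $Z=A^+Y$ and $A^+$ is the pseudoinverse. Moreover $\Cov Z\preceq I$, so $\EXP|Z|^2\le d$. By \eqref{net} and Jensen's inequality,
\[
\frac1M\sum_m\EXP\phi(Y_m)\ge f(1)-2\eta=R(\phi)-2\eta .
\]
Finally, expanding the squared distance between the density of $Y_m$ and $\phi$ gives $R(Y_m)\ge2\,\EXP\phi(Y_m)-R(\phi)$. Averaging over $m$ completes the proof.
\end{proof}

\end{document}
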